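\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\tG}{\widetilde\Gamma}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\allowdisplaybreaks

\title{When Does Bandit Learning Need Memory?\\
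A Spectral Characterization and the Universality of Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation lets a bandit algorithm replace its history by a few running averages. This is known to preserve near-optimal regret in linear and strongly log-concave models. We determine how far the principle extends. Consider contextual bandits with a known context distribution and any reward class that has polylogarithmic metric entropy and is closed under shrinking the rewards. We characterize the minimax regret of learners with polylogarithmic memory, up to polylogarithmic factors and an additive $\sqrt T$. With unlimited memory, the information gained in a round is the \emph{trace} of a covariance operator of the reward function. With small memory, it is the \emph{largest eigenvalue} of the same operator. An algorithm that averages one scalar statistic at a time attains the resulting rate, so no other use of a small memory does substantially better. In particular, $\tO(\sqrt T)$ regret is possible with polylogarithmic memory if and only if a spectral information ratio is polylogarithmic, and every regret exponent in $(1/2,1)$ occurs for a class whose unrestricted regret is $\tO(\sqrt T)$. The main tool is a memory lower bound for arbitrary adaptive experiments with weak signals. It loses only logarithmic factors in the number of samples.
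\end{abstract}

\section{Introduction}

Thompson Sampling and other general-purpose bandit algorithms compute a posterior or a confidence set from all past observations. Without a small sufficient statistic, their storage grows with the horizon $T$. Wang, Zheng, Lin, Deng and Xu \cite{wang} avoid this cost for $K$-armed bandits with smooth, strongly log-concave likelihoods. Their algorithm, TS-SA, absorbs each reward through one stochastic approximation (SA) step, discards it, and has regret $\tO(\sqrt{KT})$. Comparable results hold for generalized linear bandits \cite{jun,zhang} and linear Markov decision processes \cite{zanette}.

These results rely on linearity or strong concavity, and they leave two basic questions. For which reward models can a learner discard its history without losing regret? When running averages fail, can a more ingenious use of the same memory succeed?

We answer both questions for contextual bandits with a known context distribution $\nu$. Given a prior $\mu$ on reward functions $f$ and a policy $\pi$, let $\Sigma_{\mu,\pi}$ be the covariance operator of the random function $x\mapsto f(x,\pi(x))$ in $L^2(\nu)$. The lifted information ratio \cite{russo,neu} and the decision-estimation coefficient \cite{fkqr} weigh the regret of $\pi$ against $\tr\Sigma_{\mu,\pi}$. We define a complexity $\cC_1(T)$ that uses $\lambda_{\max}(\Sigma_{\mu,\pi})$ in its place. For every class closed under shrinking, the minimax regret $\cR_m(T)$ with $m$ bits of memory satisfies
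\begin{align}\label{eq:intro}
\frac{\cC_1(T)-10\sqrt T}{(m+\log T)\log T}\ \lesssim\ \cR_m(T)\ \lesssim\ L^2\log^3T\,\big(\cC_1(T)+\sqrt T\big).
\end{align}
Here $L$ is the metric entropy of the class plus $\log T$. The lower bound holds for every $m$, and the upper bound holds once $m\gtrsim L^2$.

The paper makes \textbf{three contributions}.
\begin{itemize}[leftmargin=12pt,nosep]
\item \textbf{A universal algorithm:} Spectral Stochastic Approximation (Spec-SA) attains the upper bound in \eqref{eq:intro} for every reward class (Theorem~\ref{thm:upper}). It stores no past context and needs no smoothness or concavity.
\item \textbf{A matching lower bound:} When the signal is weak relative to $1/m$, an $m$-bit learner gains information at most at rate $\tO(m\lambda_{\max})$, however long it runs (Theorem~\ref{thm:memory}). This gives the lower bound in \eqref{eq:intro}. It also gives a tight memory--sample tradeoff for detecting noisy parities (Corollary~\ref{cor:parity}).
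\item \textbf{Consequences:} We obtain a necessary and sufficient condition for $\tO(\sqrt T)$ regret with polylogarithmic memory (Corollary~\ref{cor:char}). Without contexts, small memory costs only logarithmic factors. With contexts, it can raise the regret from $\tO(\sqrt T)$ to any power of $T$ below one (Section~\ref{sec:examples}).
\end{itemize}

\section{Related Work}

\paragraph{Bandits with Small Memory.}
In addition to \cite{wang,jun,zhang,zanette}, Liau et al.\ \cite{liau} solve $K$-armed bandits with a constant number of words. Memory--regret tradeoffs have been studied for prediction with expert advice \cite{srinivas,peng} and for adversarial bandits \cite{brukhim}. Each of these papers treats a particular model. We know of no earlier characterization of small-memory regret for general reward classes.

\paragraph{Complexity Measures for Exploration.}
The information ratio is due to Russo and Van Roy \cite{russo}, and Neu et al.\ \cite{neu} lifted it to contextual problems. Our complexity is modeled on the decision-estimation coefficient of Foster et al.\ \cite{fkqr}. Its refinements \cite{fgh,glasgow} determine regret with unlimited memory up to factors involving the entropy of the class. We borrow two devices from this line: choosing the exploration distribution by a minimax argument, and stopping the learner in the lower bound. Chen and Rakhlin \cite{chen} give coefficients for statistical-query and locally private learners. Those constraints limit what is seen in each round. A memory constraint lets the learner see everything and limits only what it keeps.

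\paragraph{Memory--Sample Tradeoffs.}
Statistical-query algorithms can be simulated with little memory \cite{svw,feldman}, and Spec-SA follows these simulations in recording only the queries that make progress. Gonen et al.\ \cite{gonen} relate bounded-memory PAC learning to statistical-query dimension. Such comparisons allow polynomial losses in sample size, which would change the exponent of the regret.

The lower bounds closest to ours are of two kinds. Arguments based on communication \cite{shamir,duchi,dagan} can give sharp tradeoffs. They need product structure or, in the work of Dagan and Shamir \cite{dagan}, uncorrelated alternatives whose signal is polynomially small in their number. The method of Raz \cite{raz,grt}, extended to noisy samples by Garg et al.\ \cite{gklr}, applies to strong signals and to larger memories than ours. Its sample bound, however, is only a fractional power of the number of hypotheses. Theorem~\ref{thm:memory} is sharp in the sample size and, for polylogarithmic memory, needs only an inverse polylogarithmic signal. We need both properties for \eqref{eq:intro}. The proof takes the idea of truncating large likelihood ratios from \cite{raz,grt}, and it bounds a conditional mean by an exponential moment as in \cite{barnes}. The new step is to control the total truncation loss by reversing time and chaining over dyadic intervals.

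\section{Preliminaries}

\paragraph{Contextual Bandit.}
There are $K<\infty$ actions, a known distribution $\nu$ on contexts, and a known class $\cF$ of measurable functions $f(x,a)\in[-1,1]$. In round $t=1,\dots,T$, with $T\ge2$, the learner sees a fresh context $x_t\sim\nu$ and chooses $a_t$. It receives $y_t\in\{-1,1\}$ with conditional mean $f(x_t,a_t)$, where $f\in\cF$ is unknown. This covers all rewards in $[-1,1]$, since the learner can round a reward at random to $\pm1$ without changing its mean. For a policy $\pi$ from contexts to actions, write
\[
f_\pi(x)=f(x,\pi(x)),\qquad v_f(\pi)=\EE_{x\sim\nu}f_\pi(x),\qquad v_f^*=\max_\pi v_f(\pi).
\]
We call $\cF$ \emph{star-shaped} if $\rho f\in\cF$ whenever $f\in\cF$ and $\rho\in[0,1]$. Norm-bounded linear, sparse and low-rank models are star-shaped, as are neural networks with a norm-bounded linear output layer. For the upper bounds, fix a $T^{-2}$-net $\cF_0\subseteq\cF$ in the supremum norm with at most $N$ elements, $N\geq2$, and put $L=\log(NT)$.

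\paragraph{Learners with Bounded Memory.}
An \emph{$m$-bit learner} has a state $W_t$ in a set of at most $2^m$ elements, with $W_0$ fixed. In round $t$ it draws a fresh random seed $\omega_t$. Its action is a function of $(W_{t-1},\omega_t,x_t)$, and $W_t$ is a function of $(W_{t-1},\omega_t,x_t,y_t)$. These measurable functions are arbitrary and may depend on $t$, $T$, $\nu$ and $\cF$. This is the usual branching-program model \cite{raz}, which charges only for information carried between rounds. The pair $(W_{t-1},\omega_t)$ determines a policy $\pi_t$, and the minimax regret is
\[
\cR_m(T)=\inf_{m\text{-bit learners}}\ \sup_{f\in\cF}\ \EE_f\sum_{t=1}^T\big(v_f^*-v_f(\pi_t)\big).
\]
We write $\cR_\infty(T)$ when the state may be the whole history.

\paragraph{Spectral Complexity.}
A \emph{prior} is a finitely supported distribution $\mu$ on $\cF$. Let $\bar f$ be its mean, and define
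\[
\Sigma_{\mu,\pi}=\EE_{f\sim\mu}\big[(f_\pi-\bar f_\pi)\otimes(f_\pi-\bar f_\pi)\big],\qquad
G_\mu(\pi)=\min_{f\in\operatorname{supp}\mu}v_f^*-v_{\bar f}(\pi).
\]
Thus $\Sigma_{\mu,\pi}$ is a finite-rank operator on $L^2(\nu)$, and $G_\mu(\pi)$ is the expected shortfall of $\pi$ from a value that every model in the support can attain. Let $\Lambda_k(\mu,\pi)$ be the sum of the $k$ largest eigenvalues of $\Sigma_{\mu,\pi}$. In particular, $\Lambda_1$ is the operator norm and $\Lambda_\infty$ is the trace. Define
\begin{align}\label{eq:complexity}
\dec_k(\gamma)=\sup_\mu\inf_\pi\big\{G_\mu(\pi)-\gamma\Lambda_k(\mu,\pi)\big\},\qquad
\cC_k(T)=\inf_{\gamma>0}\big\{T\dec_k(\gamma)+\gamma\big\}.
\end{align}
The function $\dec_k$ is nonincreasing, and point masses show that it is nonnegative. Since $v_f(\pi)=\langle 1,f_\pi\rangle$, we also have
\begin{align}\label{eq:valuevar}
\operatorname{Var}_{f\sim\mu}\big(v_f(\pi)\big)\le\Lambda_1(\mu,\pi).
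\end{align}

\section{Spectral Stochastic Approximation}

\subsection{Algorithm Design}

\paragraph{Design Intuition.}
If the learner plays $\pi$ and averages $q(x_t)y_t$, it estimates one coordinate $\langle q,f_\pi\rangle$ of the reward function. Under a prior $\mu$, the most informative unit vector $q$ is the top eigenfunction of $\Sigma_{\mu,\pi}$. Spec-SA makes such measurements in blocks. A measurement that rules out half of the remaining candidates is recorded, and every other measurement is forgotten. At most $\log_2N$ records are therefore held at any time.

We allow $k$ coordinates to be averaged together, with $k=1$ as the main case. A \emph{probe} is a pair $\sigma=(\pi,q)$, where $q=(q_i)$ is a nonempty list of at most $k$ orthonormal functions in $L^2(\nu)$. Put $\theta_\sigma(f)=(\langle q_i,f_\pi\rangle)_i$, a vector of norm at most one. For a nonempty set $V\subseteq\cF_0$, define the \emph{median radius}
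\[
r_{V,\sigma}(f)=\min\Big\{r\ge0:\ \#\{f'\in V:\|\theta_\sigma(f')-\theta_\sigma(f)\|\le r\}>|V|/2\Big\}.
\]
Suppose $v_f^*\ge v$ for all $f\in V$. Lemma~\ref{lem:design} provides a distribution $p_{V,v}$ on at most $N+1$ probes such that
\begin{align}\label{eq:design}
\EE_{\sigma\sim p_{V,v}}\Big[\big(v-v_f(\pi)\big)_+-4\gamma\,r_{V,\sigma}(f)^2\Big]\le\dec_k(\gamma)+\frac1\gamma\qquad\text{for all }f\in V.
\end{align}
We fix one such distribution for each $(V,v)$. The parameters $\gamma,Q,j_0,B,I,R$ and the rounding map $[\,\cdot\,]$ below are specified in Appendix~\ref{app:notation}.

\begin{algorithm}[ht]
\caption{$\textsc{Trial}(v,n)$: try to earn reward $v$ per round for $n$ rounds}
\label{alg:trial}
\small
\begin{algorithmic}[1]
\STATE Set $V=\{f\in\cF_0:v_f^*\ge v\}$. If $V$ is empty, \textbf{fail}.
\STATE After every round below, \textbf{fail} if the sum of $v-y_t$ over this trial exceeds $B$. Otherwise \textbf{pass} if the trial has lasted $n$ rounds.
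\LOOP
\STATE Start a block. Draw $\sigma=(\pi,q)\sim p_{V,v}$ and, independently, $j\in\{0,\dots,j_0\}$ with probability proportional to $2^{-j}$. Set $s=4\cdot2^{-j/2}$.
\FOR{$g=1,\dots,Q$}
\STATE Play $\pi$ for $2^j$ rounds. In the $i$th of them, update $\widehat\theta_g\leftarrow(1-\frac1i)\widehat\theta_g+\frac1i[q(x_t)y_t]$.\label{line:sa}
\ENDFOR
\STATE For $f,f'\in V$, say that $f'$ \emph{defeats} $f$ if $\|\theta_\sigma(f)-\theta_\sigma(f')\|>2s$ and more than half of the $\widehat\theta_g$ are strictly closer to $\theta_\sigma(f')$ than to $\theta_\sigma(f)$.
\STATE If some $\widehat f\in V$ is undefeated, take the first one and let $V'=\{f\in V:\|\theta_\sigma(f)-\theta_\sigma(\widehat f)\|\le2s\}$. If $|V'|\le|V|/2$, set $V\leftarrow V'$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Spectral Stochastic Approximation (Spec-SA), halted after $T$ rounds}
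\label{alg:main}
\small
\begin{algorithmic}[1]
\STATE Set $v_-=-1$ and $v_+=1$.
\FOR{phase $1,\dots,I$}
\STATE Set $w=v_+-v_-$. Run $\textsc{Trial}(v_-+w/2,\lceil 8B/w\rceil)$ until it passes once or fails $R$ times.
\STATE If it passed, set $v_-\leftarrow v_-+w/4$. Otherwise set $v_+\leftarrow v_+-w/4$.
\ENDFOR
\STATE Final phase: run $\textsc{Trial}(v_-,T)$ up to $R$ times. If rounds remain, play arbitrarily.
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Interpretation.}
The data enter only through the SA recursion in Line~\ref{line:sa} of Algorithm~\ref{alg:trial} and through the running sum of rewards. The comparison after each block is the median-of-means tournament of Lugosi and Mendelson \cite{lugosi}. By \eqref{eq:design}, a large shortfall from $v$ forces the true model to have a large median radius, and a block of suitable length then halves $V$. Algorithm~\ref{alg:main} searches for the optimal value. It tests each level for a time inversely proportional to the current uncertainty, so every trial costs $\mathcal O(B)$ regret.

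\subsection{Comparison with TS-SA}

\paragraph{Choice of Statistic.}
TS-SA \cite{wang} averages likelihood gradients, and strong concavity ensures that their mean points toward the true parameter. A general class has no such distinguished statistic. Spec-SA chooses one according to the candidates that remain.

\paragraph{Memory and Computation.}
Spec-SA does not store $V$. This set is determined by $v$ and by the list of past halvings, each of which takes $\mathcal O(L)$ bits. Unlike TS-SA, it is not computationally efficient in general. Its role is to identify the regret that a given memory permits.

\section{Theoretical Analysis}

\subsection{What a Small Memory Can Retain}\label{sec:memory}

We state the main tool for a general experiment. Let $\mu$ be a distribution on a finite set of hypotheses $f$. For each decision $\pi$, an observation $z$ has a reference law $\bar P_\pi$. Under hypothesis $f$, it has density $1+\ell_f(\pi,z)$ with respect to $\bar P_\pi$. Define
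\[
\lambda(\pi)=\sup_{\|u\|_{L^2(\mu)}\le1}\ \EE_{z\sim\bar P_\pi}\Big[\big(\EE_{f\sim\mu}[u(f)\ell_f(\pi,z)]\big)^2\Big].
\]
A learner chooses $\pi_t$ as a function of $(W_{t-1},\omega_t)$, receives a fresh observation $z_t$, and computes $W_t\in\mathcal W$ from $(W_{t-1},\omega_t,z_t)$. Let $\bP$ and $\PP_f$ be the laws of a run under the reference and under $f$. The likelihood ratio of the current state is
\[
\Gamma_t(f)=\frac{\PP_f(W_t=w)}{\bP(W_t=w)}\bigg|_{w=W_t}.
\]

\begin{theorem}[Spectral memory bound]\label{thm:memory}
Let $J=\lfloor\log_2T\rfloor+1$ and $h\ge\log|\mathcal W|+4\log T+10$. Suppose that
\[
\sup_{f,\pi,z}|\ell_f(\pi,z)|\le\frac1{32hJ}\qquad\text{and}\qquad \bE\sum_{t=1}^T\lambda(\pi_t)\le\frac{10^{-5}}{hJ^2}.
\]
Draw $f\sim\mu$ and, independently, a run from $\bP$. With probability at least $3/4$, we have $\Gamma_t(f)\ge3/4$ for all $t\le T$.
\end{theorem}

\begin{remark}
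The whole sequence of states may well identify $f$. For instance, each state could be a copy of the latest observation. The theorem concerns each state on its own. This suffices for regret, because the next decision depends on the past only through the current state.
\end{remark}

\begin{corollary}[Detecting a noisy parity]\label{cor:parity}
Let $\mathcal S$ be any family of $M$ subsets of $\{1,\dots,n\}$. Samples $(x,y)$ have $x$ uniform on $\{-1,1\}^n$ and $y\in\{-1,1\}$. Either $\EE[y|x]=0$, or $\EE[y|x]=\varepsilon\prod_{i\in S}x_i$ for some $S\in\mathcal S$. Suppose the final state of an $m$-bit learner decides between these two cases from $T$ samples, with error at most $1/4$ under every hypothesis. With $h=m+4\log T+10$ and $J$ as above,
\[
hJ>\frac1{32\varepsilon}\qquad\text{or}\qquad T>\frac{10^{-5}M}{\varepsilon^2hJ^2}.
\]
\end{corollary}

Testing about $m$ candidates at a time uses $\tO(M/(m\varepsilon^2))$ samples, provided $m\leq M$ is large enough to hold a few counters. So this naive method is optimal up to logarithms for all memory sizes up to roughly $1/\varepsilon$, however large $M$ is.

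\subsection{Regret Bounds}

Throughout, $c$ and $C$ denote positive universal constants.

\begin{theorem}[Upper bound]\label{thm:upper}
For every class $\cF$ with a net as above and every $k\in\{1,2,\dots,\infty\}$, Spec-SA uses at most $C\min\{k,N\}L^2$ bits. For every $f\in\cF$, its expected regret is at most
\[
CL^2\log^3T\,\big(\cC_k(T)+\sqrt T\big).
\]
\end{theorem}

The next proposition turns Theorem~\ref{thm:memory} into a regret bound for priors with a weak signal.

\begin{proposition}[Regret under a weak prior]\label{prop:weak}
Let $h=m+5\log T+11$ and $J=\lfloor\log_2T\rfloor+1$. Let $\mu$ be a prior on functions bounded in absolute value by $\rho\le1/(1000hJ)$. Suppose $\Delta,\gamma>0$ satisfy $\gamma\Delta\ge16$ and
\begin{align}\label{eq:hard}
G_\mu(\pi)\ge\Delta+\gamma\Lambda_1(\mu,\pi)\qquad\text{for all }\pi.
\end{align}
Then $\cR_m(T)\ge10^{-7}\min\{T\Delta,\ \gamma/(hJ^2)\}$. The same statement holds for $\cR_\infty(T)$ with $\Lambda_\infty$ in place of $\Lambda_1$ and with $h=J=1$.
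\end{proposition}

In a star-shaped class, every prior can be shrunk until the proposition applies.

\begin{theorem}[Lower bound]\label{thm:lower}
If $\cF$ is star-shaped, then for all $m$ and $T$,
\[
\cR_m(T)\ge c\,\frac{\cC_1(T)-10\sqrt T}{(m+\log T)\log T},\qquad
\cR_\infty(T)\ge c\,\big(\cC_\infty(T)-10\sqrt T\big).
\]
\end{theorem}

To state the criterion for square-root regret, define the \emph{spectral information ratio}
\[
\Psi(\varepsilon)=\sup_{\mu:\ \min_\pi G_\mu(\pi)\ge\varepsilon}\ \inf_p\ \frac{\big(\EE_{\pi\sim p}G_\mu(\pi)\big)^2}{\EE_{\pi\sim p}\Lambda_1(\mu,\pi)}.
\]
Here $p$ ranges over finitely supported distributions on policies, a zero denominator gives $+\infty$, and an empty supremum is zero.

\begin{corollary}[Characterization]\label{cor:char}
Let $\cF$ be star-shaped, and let $L$ be bounded by a polynomial in $\log T$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every polylogarithmic memory size $m\ge CL^2$,
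\[
\cR_m(T)+\sqrt T=\widetilde\Theta\big(\cC_1(T)+\sqrt T\big),\qquad
\cR_\infty(T)+\sqrt T=\widetilde\Theta\big(\cC_\infty(T)+\sqrt T\big).
\]
The hidden factors depend only on $m$, $L$ and $\log T$, so the problem may vary with $T$.
\item For a fixed problem, regret $\tO(\sqrt T)$ is attainable with polylogarithmic memory if and only if $\Psi(\varepsilon)$ is bounded by a polynomial in $\log(1/\varepsilon)$ for $\varepsilon\in(0,1/2]$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (i) is the sense in which stochastic approximation is universal. Suppose any learner with polylogarithmic memory has regret $\tO(T^\alpha)$ on such a class, with $\alpha\ge1/2$. Then so does Spec-SA with $k=1$.
\end{remark}

\section{Examples}\label{sec:examples}

\paragraph{Bandits without Contexts.}
If there is a single context, $\Sigma_{\mu,\pi}$ has rank at most one, so $\cC_1=\cC_\infty$. Theorems~\ref{thm:upper} and~\ref{thm:lower} then give
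\[
\cR_{CL^2}(T)\le CL^2\log^3T\,\big(\cR_\infty(T)+\sqrt T\big)
\]
for every star-shaped class, whatever its structure and number of arms.

\paragraph{Strongly Monotone Models.}
Curvature assumptions of the kind used in \cite{wang,jun} force the top eigenvalue to carry a fixed share of the trace.

\begin{proposition}\label{prop:glm}
Every class satisfies $\cC_\infty(T)\le\sqrt{KT}$. Suppose each $f\in\cF$ has the form $\psi(\langle\phi(x,a),\vartheta\rangle)$, where $\phi$ is a fixed bounded map into $\mathbb R^d$ and $\psi$ is a fixed function with difference quotients in $[\alpha,\kappa\alpha]$, $\alpha>0$. Then $\Lambda_\infty\le\kappa d\Lambda_1$ and $\cC_1(T)\le\sqrt{\kappa dKT}$.
\end{proposition}

\paragraph{One Unknown Frequency.}
Let $\nu$ be uniform on $[0,1]$, let the actions be $\pm1$, and let $w_1,w_2,\ldots$ be the Walsh functions. These are orthonormal and take values $\pm1$. For $\beta>0$, put
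\[
\cF_\beta=\big\{(x,a)\mapsto a\,b\,w_j(x):\ j\ge1,\ |b|\le j^{-\beta}\big\}.
\]
This class is star-shaped and has $L=\mathcal O_\beta(\log T)$. Its regret with unlimited memory is therefore $\tO(\sqrt T)$.

\begin{proposition}\label{prop:walsh}
Fix $\beta>0$ and $0<\zeta<\min\{\frac\beta{\beta+1},\frac1{2\beta}\}$. For the class $\cF_\beta$, all large $T$, and $CL^2\le m\le T^\zeta$,
\[
\cR_m(T)=\widetilde\Theta\Big(T^{\frac{\beta+1}{2\beta+1}}\,m^{-\frac{\beta}{2\beta+1}}\Big).
\]
\end{proposition}

Thus every exponent in $(1/2,1)$ is the optimal exponent for some two-action class under polylogarithmic memory. For these classes, our bounds also determine the polynomial dependence on $m$.

\paragraph{Why Shrinking Is Needed.}
Consider $\cF=\{\pm a\,w_j(x):j\le T^2\}$, which is not star-shaped. The uniform prior has $G_\mu\equiv1$ and $\Lambda_1\equiv T^{-2}$, so $\cC_1(T)\ge T/2$. However, rewards are noiseless, and any two models disagree on at least half of the contexts. A learner can identify $f$ with probability $1-1/T$ by storing $\mathcal O(\log T)$ observations of $\mathcal O(\log T)$ bits each. Hence Theorem~\ref{thm:lower} fails without some assumption that the class contains weak signals.

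\section{Conclusion and Outlook}

For star-shaped classes of polylogarithmic entropy, a polylogarithmic memory changes the complexity of bandit learning by replacing a trace with a largest eigenvalue. Running averages attain the resulting rate.

The characterization has three limitations. First, the two bounds differ by a polynomial in the entropy and the memory, so they determine the exponent of $T$ but not the exact dependence on dimension. Second, the upper bound uses the context distribution. The lower bound also applies when that distribution is unknown, but need not be tight there. Third, Spec-SA may need exponential computation. Unknown context distributions, efficient implementations and reinforcement learning are natural next problems.

\appendix

\section{Notations}\label{app:notation}

Logarithms are natural unless a base is shown, and $(z)_+=\max\{z,0\}$. For functions of $f$, the inner product $\langle\cdot,\cdot\rangle_\mu$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ are those of $L^p(\mu)$.

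\paragraph{Parameter Choices.}
A prior on $\cF_0$ has covariance of rank at most $N$. If $k>N$, we therefore use probes with at most $N$ functions and read $k$ as $N$ in the rounding rule. Since $\dec_k$ is nonincreasing, we can choose $\gamma$ with
\begin{align}\label{eq:gamma}
\gamma\ge\sqrt T,\qquad T\dec_k(\gamma)+\gamma\le\cC_k(T)+2\sqrt T.
\end{align}
Let $Q=\lceil8\log(8NT)\rceil$. If $T<Q$, any fixed policy meets the bound in Theorem~\ref{thm:upper}, and the algorithm plays one. Otherwise set
\begin{gather*}
j_0=\lfloor\log_2(T/Q)\rfloor,\qquad I=\lceil\log_{4/3}(2T)\rceil,\qquad R=\lceil2\log_2T\rceil,\\
B_0=2T\big(\dec_k(\gamma)+1/\gamma\big)+6144\,\gamma Q(j_0+1)(\log_2N+1),\qquad B=4B_0+3\sqrt{T\log(2T)}.
\end{gather*}
The map $[\,\cdot\,]$ clips each coordinate to $[-10\sqrt{kT},10\sqrt{kT}]$ and rounds it to the nearest multiple of $1/(kT)$. Each average $\widehat\theta_g$ is stored exactly, as a sum and a count.

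\section{Proof of the Spectral Memory Bound}\label{app:memory}

\paragraph{Proof Structure.}
We cap the likelihood ratio at $2$ and express it through a martingale with small increments. A union bound over rounds would overcount the mass lost to the cap. Lemma~\ref{lem:cap} shows that the total loss is controlled by a single running maximum. Lemma~\ref{lem:interval} bounds what a state can retain from one interval of rounds, and dyadic chaining combines the intervals.

All expectations over the run are under $\bP$. Let $\mathcal H_t$ be the history through round $t$, and let $\cG_t=\sigma(W_t,\dots,W_T)$, which decreases in $t$. Given $W_t$, the later states are independent of $\mathcal H_t$. Hence, for $s\le t$ and bounded $\mathcal H_s$-measurable $Y$,
\begin{align}\label{eq:markov}
\bE[Y|W_t]=\bE[Y|\cG_t]=\bE\big[\,\bE[Y|W_s]\,\big|\,W_t\big].
\end{align}
Write $\ell_t(f)=\ell_f(\pi_t,z_t)$, and suppress $f$ where possible. Set $\tG_0=1$ and
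\[
\tG_t=\min\big\{2,\ \bE[\tG_{t-1}(1+\ell_t)\,|\,W_t]\big\}.
\]
The true ratio satisfies $\Gamma_0=1$ and $\Gamma_t=\bE[\Gamma_{t-1}(1+\ell_t)|W_t]$. By induction, $0\le\tG_t\le\Gamma_t$. Define
\[
M_t=\sum_{s=1}^t\tG_{s-1}\ell_s,\qquad X_t=\bE[M_t|W_t],\qquad X^*=\max_{t\le T}|X_t|,\qquad D_t=1+X_t-\tG_t.
\]

\begin{lemma}[Loss caused by the cap]\label{lem:cap}
For every $f$, we have $\bP(\max_{t\le T}D_t\ge1/8)\le8\,\bE(X^*-1)_+$.
\end{lemma}

\begin{proof}
By \eqref{eq:markov}, $X_t=\bE[X_{t-1}+\tG_{t-1}\ell_t|W_t]$. Substituting $\tG_{t-1}=1+X_{t-1}-D_{t-1}$ gives
\[
\bE[\tG_{t-1}(1+\ell_t)|W_t]=1+X_t-\bE[D_{t-1}|W_t].
\]
Therefore
\begin{align}\label{eq:snell}
D_0=0,\qquad D_t=\max\big\{X_t-1,\ \bE[D_{t-1}|W_t]\big\}.
\end{align}
This is the recursion of a Snell envelope in reversed time. It shows that $D_t\ge0$ and $\bE[D_{t-1}|\cG_t]\le D_t$. So $D_T,D_{T-1},\dots,D_0$ is a nonnegative supermartingale for the filtration $\cG_T\subseteq\dots\subseteq\cG_0$, and its maximal inequality gives $\bP(\max_tD_t\ge1/8)\le8\,\bE D_T$.

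Let $A_t=\max_{s\le t}(X_s-1)_+$. We show by induction that $D_t\le\bE[A_t|W_t]$, the case $t=0$ being trivial. The first entry of the maximum in \eqref{eq:snell} is a function of $W_t$ and is at most $A_t$, so it is at most $\bE[A_t|W_t]$. By the induction hypothesis and \eqref{eq:markov}, the second is at most $\bE[A_{t-1}|W_t]\le\bE[A_t|W_t]$. Thus $\bE D_T\le\bE A_T\le\bE(X^*-1)_+$.
\end{proof}

Put $\varepsilon=1/(32hJ)$ and $\eta=2\varepsilon h=1/(16J)$. For an interval of rounds $E=(s,e]$, define
\[
Y_E=\bE[M_e-M_s|W_e],\qquad U_E=(|Y_E|-\eta)_+,\qquad S_E=\sum_{t\in E}\lambda(\pi_t).
\]
The threshold $\eta$ absorbs what the learner could gain by storing individual observations.

\begin{lemma}[Retention from one interval]\label{lem:interval}
For every interval $E$,
\[
\bE\|U_E\|_2^2\le16h\,\bE S_E+(2\varepsilon)^2e^{-10}T^{-2}.
\]
\end{lemma}

\begin{proof}
Fix a nonzero deterministic function $u(f)$ and a number $0<\alpha\le1/(2\varepsilon\|u\|_1)$. Let $\xi_t=\langle u,\tG_{t-1}\ell_t\rangle_\mu$. Given $\mathcal H_{t-1}$ and $\omega_t$, this variable has mean zero and satisfies $|\alpha\xi_t|\le1$. Its conditional variance is at most $\lambda(\pi_t)\|u\tG_{t-1}\|_2^2\le4\lambda(\pi_t)\|u\|_2^2$. Using $\exp(z)\le1+z+z^2$ for $|z|\le1$ and conditioning successively, we obtain
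\[
\bE\exp\Big(\alpha\langle u,M_e-M_s\rangle_\mu-4\alpha^2\|u\|_2^2S_E\Big)\le1.
\]
Fix a state $w$ with $\bP(W_e=w)\ge\exp(-h)$. Let $Y^w$ and $U^w$ be the values of $Y_E$ and $U_E$ on $\{W_e=w\}$, and let $S^w=\bE[S_E|W_e=w]$. Restrict the expectation to this event and apply Jensen's inequality. This gives
\[
\langle u,Y^w\rangle_\mu\le4\alpha\|u\|_2^2S^w+\frac h\alpha.
\]
Choose $1/\alpha=\max\{2\varepsilon\|u\|_1,\ 2\|u\|_2\sqrt{S^w/h}\}$. Then
\begin{align}\label{eq:dual}
\langle u,Y^w\rangle_\mu\le4\|u\|_2\sqrt{hS^w}+\eta\|u\|_1.
\end{align}
Since $w$ is fixed, $u=\operatorname{sign}(Y^w)U^w$ is deterministic. If it is nonzero, we may use it in \eqref{eq:dual}, whose left side becomes $\|u\|_2^2+\eta\|u\|_1$. In either case, $\|U^w\|_2^2\le16hS^w$.

The remaining states have total probability at most $|\mathcal W|\exp(-h)\le e^{-10}T^{-4}$, and $U_E\le2\varepsilon T$ always. Averaging over $w$ proves the lemma.
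\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let $\mathcal D$ be the family of dyadic intervals $(i2^j,(i+1)2^j]\subseteq(0,T]$. It has $J$ levels and at most $2T$ members, and the intervals of one level are disjoint. For $E=(s,e]\in\mathcal D$, let $U_E^*=\max_{e\le t\le T}\bE[U_E|\cG_t]$. Doob's inequality for reversed martingales gives $\bE(U_E^*)^2\le4\,\bE U_E^2$ for each $f$.

Each $(0,t]$ is a disjoint union of a family $\mathcal D_t$ of at most $J$ dyadic intervals. By \eqref{eq:markov},
\[
|X_t|=\Big|\sum_{E\in\mathcal D_t}\bE[Y_E|\cG_t]\Big|\le J\eta+\sum_{E\in\mathcal D_t}U_E^*.
\]
Let $\Xi=(X^*-1/16)_+$. Since $J\eta=1/16$, Cauchy--Schwarz gives $\Xi^2\le J\sum_{E\in\mathcal D}(U_E^*)^2$. By Lemma~\ref{lem:interval}, $J\le T$ and $2\varepsilon\le1/16$,
\begin{align}\label{eq:xi}
\EE_\mu\bE\,\Xi^2\le64hJ^2\,\bE\sum_{t=1}^T\lambda(\pi_t)+8(2\varepsilon)^2e^{-10}\le7\cdot10^{-4}.
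\end{align}
Now $\bP(X^*>1/8)\le256\,\bE\,\Xi^2$ and $(X^*-1)_+=(\Xi-15/16)_+\le\Xi^2$. By Lemma~\ref{lem:cap}, outside an event of probability at most $264\cdot7\cdot10^{-4}<1/4$ under $\mu\otimes\bP$, both $X^*\le1/8$ and $\max_tD_t\le1/8$. In that case $\Gamma_t\ge\tG_t=1+X_t-D_t\ge3/4$ for all $t$.
\end{proof}

\begin{lemma}[Unlimited memory]\label{lem:trace}
Let $W_t$ be the whole history and $\Gamma_t$ its likelihood ratio. If the $\ell_f$ are bounded and $\bE\sum_t\|\ell_t\|_2^2\le10^{-5}$, the conclusion of Theorem~\ref{thm:memory} holds.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cap} does not use the number of states, and now $X_t=M_t$. By Doob's inequality, $\EE_\mu\bE(X^*)^2\le4\,\bE\|M_T\|_2^2\le16\cdot10^{-5}$. So the final bound in \eqref{eq:xi} holds, and the proof ends in the same way.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:parity}]
Take the uniform law of $(x,y)$ as reference and let $\mu$ be uniform on $\mathcal S$. The functions $\ell_S=\varepsilon y\prod_{i\in S}x_i$ are orthogonal, so $\lambda=\varepsilon^2/M$. If both claimed inequalities fail, Theorem~\ref{thm:memory} gives $\EE_\mu\bE\min\{1,\Gamma_T\}\ge9/16$. For some $S$, the two laws of $W_T$ are then within total variation distance $7/16$. A test with both errors at most $1/4$ requires distance at least $1/2$.
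\end{proof}

\section{Regret Analysis}

\subsection{Upper Bound}

We first construct the probe distribution, then analyze a block, a trial and the full algorithm.

\begin{lemma}[Existence of the design]\label{lem:design}
Let $V\subseteq\cF_0$ be nonempty, with $v_f^*\ge v$ for all $f\in V$. Some distribution on at most $N+1$ probes satisfies \eqref{eq:design}.
\end{lemma}

\begin{proof}
Fix a prior $\mu$ on $V$ and $\delta>0$. Choose $\pi$ with $G_\mu(\pi)\le\dec_k(\gamma)+\delta+\gamma\Lambda$, where $\Lambda=\Lambda_k(\mu,\pi)$. The right side is nonnegative. By \eqref{eq:valuevar} and $\sqrt\Lambda\le\gamma\Lambda+1/(4\gamma)$,
\[
\EE_\mu\big(v-v_f(\pi)\big)_+\le G_\mu(\pi)_++\sqrt\Lambda\le\dec_k(\gamma)+\delta+\frac1{4\gamma}+2\gamma\Lambda.
\]
Let $q$ consist of leading eigenfunctions of $\Sigma_{\mu,\pi}$ whose eigenvalues sum to $\Lambda$, and put $\sigma=(\pi,q)$. Two strict majorities of $V$ intersect, so $\|\theta_\sigma(f)-\theta_\sigma(f')\|\le r_{V,\sigma}(f)+r_{V,\sigma}(f')$. For independent $f,f'\sim\mu$, it follows that
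\[
\Lambda=\tfrac12\EE\|\theta_\sigma(f)-\theta_\sigma(f')\|^2\le2\,\EE_\mu r_{V,\sigma}(f)^2.
\]
Let $\mathcal P\subset\mathbb R^V$ be the bounded set of vectors $\big((v-v_f(\pi))_+-4\gamma r_{V,\sigma}(f)^2\big)_{f\in V}$, as $\sigma$ ranges over probes. We have shown that $\inf_{z\in\mathcal P}\sum_f\mu(f)z_f\le\dec_k(\gamma)+1/(4\gamma)$ for every $\mu$. By the minimax theorem, the closed convex hull of $\mathcal P$ contains a vector whose coordinates all obey this bound. The convex hull itself thus contains one with all coordinates at most $\dec_k(\gamma)+1/\gamma$. By Carath\'eodory's theorem, it is a mixture of at most $N+1$ points of $\mathcal P$.
\end{proof}

Until the approximation step at the end, assume that the true function $f^*$ lies in $\cF_0$, and write $v^*=v^*_{f^*}$. Consider a block that starts with $f^*\in V$, and abbreviate $\theta=\theta_\sigma$ and $\theta^*=\theta(f^*)$. For $f\in V$ with $\theta(f)\ne\theta^*$, let $u_f$ be the unit vector along $\theta(f)-\theta^*$. A completed block is \emph{accurate} if, for every such $f$, more than half of the groups satisfy $|\langle u_f,\widehat\theta_g-\theta^*\rangle|\le s$. Otherwise it is \emph{inaccurate}. A block, completed or not, is \emph{decisive} if $r_{V,\sigma}(f^*)>4s$.

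\begin{lemma}[One block]\label{lem:block}
Given the past, a block that starts with $f^*\in V$ is completed and inaccurate with probability at most $1/(8T)$. An accurate block keeps $f^*$ in $V$. If it is also decisive, it reduces $|V|$ by at least half.
\end{lemma}

\begin{proof}
For the probability bound, we may imagine that the block is always run to completion. For a unit vector $u$, the variable $\langle u,q(x_t)\rangle y_t$ has mean $\langle u,\theta^*\rangle$ and second moment one. By Chebyshev's inequality, its average over a group deviates from the mean by more than $3\cdot2^{-j/2}$ with probability at most $1/9$. Clipping occurs in a group with probability at most $k2^j/(100kT)\le1/100$. Rounding changes the average by at most $1/T\le2^{-j/2}$ in norm. Each group therefore violates the required inequality with probability less than $1/4$. The groups are independent, so Hoeffding's inequality and a union bound over $f$ give failure probability at most $Ne^{-Q/8}\le1/(8T)$.

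In an accurate block, $f^*$ defeats every $f$ with $\|\theta(f)-\theta^*\|>2s$, and so $f^*$ is undefeated. Hence $\widehat f$ exists and $\|\theta(\widehat f)-\theta^*\|\le2s$. Thus $f^*\in V'$, and $\theta(V')$ lies within distance $4s$ of $\theta^*$. If the block is decisive, this implies $|V'|\le|V|/2$.
\end{proof}

\begin{lemma}[One trial]\label{lem:trial}
Given the past, a trial with $v\le v^*$ fails with probability at most $1/2$.
\end{lemma}

\begin{proof}
The trial starts with $f^*\in V$. Let $\tau$ count the blocks started, up to and including the first inaccurate block or the last block of the trial, whichever comes first. Each of these blocks starts with $f^*\in V$, and $\{i\le\tau\}$ is determined before block $i$ is drawn. All but the last are completed and accurate. By Lemma~\ref{lem:block}, at most $\log_2N+1$ of them are decisive.

Let $Z=\sum_{j=0}^{j_0}2^{-j}$. The planned length $Q2^j$ of a block is at most $T$ and has mean $\bar n=Q(j_0+1)/Z$. The planned lengths of the $\tau$ blocks sum to at most $2T$, so $\bar n\,\EE\tau\le2T$.

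Given the past and the probe, let $r=r_{V,\sigma}(f^*)\le2$. We claim that
\begin{align}\label{eq:radius}
r^2\le512Z\,\PP(\text{decisive}\mid\text{past},\sigma)+512Q/T.
\end{align}
Assume $r>0$. The block is decisive exactly when $2^j>256/r^2$. The least integer $j$ with this property is positive and has $2^{-j}\ge r^2/512$. If it is at most $j_0$, the first term in \eqref{eq:radius} is at least $r^2$. Otherwise $r^2\le256\cdot2^{-j_0}\le512Q/T$. This proves the claim.

Let $Y$ be the sum of $(v-v_{f^*}(\pi_t))_+$ over the rounds of the $\tau$ blocks, and let $r_i$ be the radius in block $i$. The length of a block is drawn independently of its probe. By \eqref{eq:design} and \eqref{eq:radius},
\begin{align*}
\EE Y&\le\bar n\,\EE\sum_{i\le\tau}\Big(\dec_k(\gamma)+\frac1\gamma+4\gamma r_i^2\Big)\\
&\le2T\Big(\dec_k(\gamma)+\frac1\gamma\Big)+2048\,\gamma Q(j_0+1)(\log_2N+1)+4096\,\gamma Q\ \le\ B_0.
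\end{align*}
The partial sums of $v_{f^*}(\pi_t)-y_t$ over the trial form a martingale with variance at most $T$. Since $B\ge4B_0+3\sqrt T$, the trial can fail only if a block is inaccurate, or $Y>4B_0$, or this martingale exceeds $3\sqrt T$. By Lemma~\ref{lem:block}, Markov's inequality and Doob's inequality, the total probability is at most $1/8+1/4+1/9<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Regret.} Consider the event on which both of the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item The sum of $y_t-v_{f^*}(\pi_t)$ over every interval of rounds has absolute value at most $B$.
\item No phase whose level $v$ is at most $v^*$ contains $R$ failed trials.
\end{enumerate}
By the maximal Azuma--Hoeffding inequality, all sums starting from round one have absolute value at most $\sqrt{2T\log(2T)}\le B/2$ with probability at least $1-1/T$. This implies (a). By Lemma~\ref{lem:trial}, (b) fails with probability at most $(I+1)T^{-2}$. Regret is at most $2T$, so the complement of the event contributes $\mathcal O(1)$.

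On the event, $v^*\in[v_-,v_+]$ throughout. Indeed, suppose a trial at level $v=v_-+w/2$ passes after $n\ge8B/w$ rounds. By (a),
\[
n(v-v^*)\le\sum_t\big(v-v_{f^*}(\pi_t)\big)\le2B,
\]
so $v^*\ge v_-+w/4$. If instead $R$ trials fail, then $v^*<v\le v_+-w/4$ by (b).

At the end of any trial, the sum of $v-y_t$ is at most $B+2$. By (a), the sum of $v-v_{f^*}(\pi_t)$ is at most $2B+2$. In the first $I$ phases, the sum of $v^*-v$ over a trial is at most $\lceil8B/w\rceil w/2\le4B+1$. In the final phase it is at most one, because $v_+-v_-=2(3/4)^I\le1/T$. Each trial thus has regret at most $6B+3$. There are at most $R(I+1)$ trials, and by (b) the algorithm never plays arbitrarily. The expected regret is $\mathcal O(B\log^2T)$. Finally, \eqref{eq:gamma} gives $B=\mathcal O\big(L^2\log T\,(\cC_k(T)+\sqrt T)\big)$.

\emph{Approximation.} For general $f\in\cF$, choose $f^*\in\cF_0$ within $T^{-2}$ of $f$. The laws of the two runs are within total variation distance $1/(2T)$, and the regret of any policy differs by at most $2T^{-2}$ per round. The expected regrets differ by at most $2$.

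\emph{Memory.} The outcomes of earlier phases, all counters and the trial's reward sum take $\mathcal O(L)$ bits. They determine $v$. A halving is described by the index of $\sigma$ in the support of $p_{V,v}$, the integer $j$ and the index of $\widehat f$. There are at most $\log_2N$ halvings in the current trial, so $\mathcal O(L^2)$ bits determine $V$. The current block needs a probe index, $j$, and at most $Q\min\{k,N\}$ sums of $\mathcal O(L)$ bits each. The total is $\mathcal O(\min\{k,N\}L^2)$.
\end{proof}

\subsection{Lower Bound}

We run the learner on the mean model $\bar f$ and stop it when its cumulative shortfall reaches a budget. Condition \eqref{eq:hard} then limits the information that it has gathered.

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Write $G=G_\mu$ and set $b=\min\{T\Delta,\ \gamma/(4\cdot10^5hJ^2)\}$. We have $\Delta\le G(\pi)\le2\rho$, so $\gamma\ge16/\Delta\ge8/\rho$.

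\emph{Stopping.} Give a policy the integer cost $n(\pi)=\lceil TG(\pi)/b\rceil$. Since $TG(\pi)/b\ge1$, this cost lies between $TG(\pi)/b$ and $2TG(\pi)/b$. Let $\tau\le T$ be the first round at which the total cost reaches $T$. On every run,
\begin{align}\label{eq:budget}
\frac b2\le S:=\sum_{t\le\tau}G(\pi_t)\le b+2\rho.
\end{align}
Add the total cost to the learner's state. After round $\tau$, let the learner stay in an absorbing state and take a dummy decision with a constant observation. The new learner has at most $T2^m+1$ states, so $h\ge\log|\mathcal W|+4\log T+10$. It agrees with the original learner through round $\tau$.

\emph{Information.} Let $\bar P_\pi$ be the law of $z=(x,y)$ under $\bar f$. Then
\[
\ell_f(\pi,z)=\frac{y\,(f_\pi(x)-\bar f_\pi(x))}{1+y\bar f_\pi(x)},\qquad|\ell_f|\le4\rho\le\frac1{32hJ}.
\]
The map $u\mapsto\EE_\mu[u(f)(f_\pi-\bar f_\pi)]$ from $L^2(\mu)$ to $L^2(\nu)$ has squared norm $\Lambda_1(\mu,\pi)$. Under the reference, the conditional mean of $(1+y\bar f_\pi(x))^{-2}$ given $x$ is $(1-\bar f_\pi(x)^2)^{-1}\le2$. Hence $\lambda(\pi)\le2\Lambda_1(\mu,\pi)\le2G(\pi)/\gamma$, while $\lambda=0$ for the dummy decision. By \eqref{eq:budget},
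\[
\sum_{t\le T}\lambda(\pi_t)\le\frac{2b}\gamma+\frac{\rho^2}2\le\frac{10^{-5}}{hJ^2}.
\]
Theorem~\ref{thm:memory} shows that $\min_t\Gamma_t(f)\ge3/4$ with probability at least $3/4$ under $\mu\otimes\bP$.

\emph{Regret.} Fix a run. For every $f$ in the support of $\mu$,
\[
\sum_{t\le\tau}\big(v_f^*-v_f(\pi_t)\big)\ge S-\sum_{t\le\tau}\big(v_f(\pi_t)-v_{\bar f}(\pi_t)\big).
\]
By \eqref{eq:valuevar}, \eqref{eq:hard} and $G\ge\Delta$, the $L^2(\mu)$ norm of the last sum is at most
\[
\sum_{t\le\tau}\sqrt{G(\pi_t)/\gamma}\le\frac S{\sqrt{\gamma\Delta}}\le\frac S4.
\]
By Chebyshev's inequality, $\sum_{t\le\tau}(v_f^*-v_f(\pi_t))\ge S/2\ge b/4$ with $\mu$-probability at least $3/4$. With probability at least $1/2$, this holds together with $\min_t\Gamma_t(f)\ge3/4$.

The nonnegative variable $\mathbf 1\{t\le\tau\}(v_f^*-v_f(\pi_t))$ is a function of the new state $W_{t-1}$ and the independent seed $\omega_t$. We can therefore change measure separately in each round:
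\[
\EE_\mu\EE_f\sum_{t\le\tau}\big(v_f^*-v_f(\pi_t)\big)
=\EE_\mu\bE\sum_{t\le\tau}\Gamma_{t-1}(f)\big(v_f^*-v_f(\pi_t)\big)
\ge\frac12\cdot\frac34\cdot\frac b4.
\]
The left side is at most the worst-case regret of the original learner, which proves the first claim.

For unlimited memory, the same calculation gives $\EE_\mu\EE_{\bar P_\pi}\ell_f^2\le2\Lambda_\infty(\mu,\pi)$. Use Lemma~\ref{lem:trace} in place of Theorem~\ref{thm:memory}, with $h=J=1$, and use $\Lambda_1\le\Lambda_\infty$ in the regret step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\cC=\cC_1(T)$. We may assume $\cC\ge10\sqrt T$. Put $\gamma_0=\cC/2$ and $\Delta_0=\cC/(3T)$, so that $\gamma_0\Delta_0\ge100/6>16$. By \eqref{eq:complexity}, $\dec_1(\gamma_0)\ge\cC/(2T)>\Delta_0$. Some prior therefore satisfies \eqref{eq:hard} with $(\Delta_0,\gamma_0)$.

Multiply every function in its support by $\rho=1/(1000hJ)$. The new prior is supported on $\cF$. Its shortfall is multiplied by $\rho$ and its covariance by $\rho^2$, so it satisfies \eqref{eq:hard} with $(\rho\Delta_0,\gamma_0/\rho)$. The product of these parameters is unchanged. Proposition~\ref{prop:weak} gives
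\[
\cR_m(T)\ge10^{-7}\min\Big\{\frac{\cC}{3000hJ},\ \frac{500\,\cC}J\Big\}\ge\frac{c\,\cC}{(m+\log T)\log T}.
\]
The proof for $\cR_\infty$ is the same, with $\cC_\infty$ and $h=J=1$.
\end{proof}

\section{Proofs of the Characterization and the Examples}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Part (i) follows from Theorem~\ref{thm:lower} and from Theorem~\ref{thm:upper} with $k=1$ and $k=\infty$. For (ii), it suffices to show that $\cC_1(T)=\tO(\sqrt T)$ if and only if $\Psi$ is polylogarithmic.

The inequality $\sqrt{\Psi\Lambda}\le\gamma\Lambda+\Psi/(4\gamma)$ gives $\dec_1(\gamma)\le\varepsilon+\Psi(\varepsilon)/(4\gamma)$. Taking $\varepsilon=1/T$ yields $\cC_1(T)\le1+\sqrt{T\Psi(1/T)}$, which proves one direction.

Conversely, suppose $\cC_1(T)<A(T)\sqrt T$ for all $T\ge2$, where $A\ge1$ is nondecreasing and polylogarithmic. Fix a prior with $g:=\min_\pi G_\mu(\pi)\in[\varepsilon,2]$. Let $T\ge2$ be the least integer with $g\sqrt T\ge2A(T)$. Then $\log T=\mathcal O(\log(1/\varepsilon))$, and minimality gives $g\sqrt T\le4A(T)$. There is $\gamma\le A(T)\sqrt T$ with $\dec_1(\gamma)<A(T)/\sqrt T\le g/2$. So some $\pi$ satisfies $\Lambda_1(\mu,\pi)\ge G_\mu(\pi)/(2\gamma)$.

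Let $p$ put mass $g/G_\mu(\pi)$ on $\pi$ and the rest on a minimizer of $G_\mu$. Then $\EE_pG_\mu\le2g$ and $\EE_p\Lambda_1\ge g/(2\gamma)$. The ratio in the definition of $\Psi$ is at most $8\gamma g\le32A(T)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:glm}]
The first claim is the information-ratio argument of \cite{russo,neu}. Let $\pi_f$ be optimal for $f$, let $p$ be the law of $\pi_f$ under $\mu$, and let $p_a(x)=\mu(\pi_f(x)=a)$. Two applications of Cauchy--Schwarz give
\begin{align*}
\EE_pG_\mu&\le\EE_x\sum_a\EE_\mu\big[\mathbf 1\{\pi_f(x)=a\}(f-\bar f)(x,a)\big]\\
&\le\EE_x\sum_a\sqrt{p_a(x)\operatorname{Var}_\mu f(x,a)}\le\sqrt{K\,\EE_p\Lambda_\infty}.
\end{align*}
Thus $\dec_\infty(\gamma)\le K/(4\gamma)$ and $\cC_\infty(T)\le\sqrt{KT}$.

For the second claim, fix $\pi$, and let $P$ be the projection in $L^2(\nu)$ onto the span of the coordinates of $\phi(x,\pi(x))$. For two models, put $g=f_\pi-f'_\pi$ and $z(x)=\langle\phi(x,\pi(x)),\vartheta-\vartheta'\rangle$. Pointwise, $gz\ge\alpha z^2$ and $gz\ge g^2/(\kappa\alpha)$. Hence
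\[
\|Pg\|^2\|z\|^2\ge\langle g,z\rangle^2\ge\|z\|^2\|g\|^2/\kappa.
\]
Since $z=0$ implies $g=0$, we get $\|g\|^2\le\kappa\|Pg\|^2$. Averaging over independent $f,f'\sim\mu$ yields $\Lambda_\infty\le\kappa\tr(P\Sigma_{\mu,\pi}P)\le\kappa d\Lambda_1$. Therefore $\dec_1(\gamma)\le\dec_\infty(\gamma/(\kappa d))\le\kappa dK/(4\gamma)$, which gives the bound on $\cC_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walsh}]
Let $n=\lceil(mT)^{1/(2\beta+1)}\rceil$ and $b=n^{-\beta}$. The claimed rate is $\widetilde\Theta(Tb)$. Both $\sqrt{nT/m}$ and $n/(bm)$ are $\Theta_\beta(Tb)$. Since $\zeta<1/(2\beta)$, we have $n\ge m$. Write $f(x,a)=a\varphi_f(x)$. Multiplication by a policy is an isometry of $L^2(\nu)$, so $\Sigma_{\mu,\pi}$ has the same eigenvalues as the covariance of $\varphi_f$.

\emph{Upper bound.} Let $k=\lfloor m/(CL^2)\rfloor\in[1,n]$. Splitting the trace between the span of $w_1,\dots,w_n$ and its complement gives $\Lambda_\infty\le(n/k)\Lambda_k+b^2$. For a policy $\pi$ that is optimal for $\bar f$,
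\[
G_\mu(\pi)\le\EE_\mu\|\varphi_f\|_{L^1(\nu)}-\|\varphi_{\bar f}\|_{L^1(\nu)}\le\sqrt{\Lambda_\infty}\le\sqrt{(n/k)\Lambda_k}+b.
\]
Thus $\dec_k(\gamma)\le b+n/(4k\gamma)$ and $\cC_k(T)\le Tb+\sqrt{nT/k}$. Since $\sqrt T\le\sqrt{nT/k}$, Theorem~\ref{thm:upper} gives regret $\tO(Tb)$.

\emph{Lower bound.} Let $\mu$ be uniform on the functions $\pm a\,b\,w_j(x)$ with $j\le n$. Then $G_\mu\equiv b$ and $\Lambda_1\equiv b^2/n$, so \eqref{eq:hard} holds with $\Delta=b/2$ and $\gamma=n/(2b)$. For large $T$ we have $\gamma\Delta=n/4\ge16$. Moreover,
\[
\frac1{bm}\ge T^{\frac{\beta-\zeta(\beta+1)}{2\beta+1}},
\]
and the exponent is positive. Hence $b\le1/(1000hJ)$ for large $T$. Proposition~\ref{prop:weak} gives $\cR_m(T)\ge c\min\{Tb,\ n/(bhJ^2)\}=\widetilde\Omega(Tb)$.
\end{proof}

\end{document}
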